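\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Pathwise Proof for Online Locally Private Quantile Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Hu, Ding, Jiang and Kong estimate a quantile under Local Differential Privacy (LDP) from one randomized bit per user. Their confidence intervals rest on a functional central limit theorem for the partial sums of the iterates. We prove that theorem in about a page, by two summations by parts. The probabilistic inputs are Azuma's inequality, the Borel--Cantelli lemma and the invariance principle for bounded martingale differences. One argument treats every step-size exponent in $(0,1)$, with no projection of the iterates. The printed theorem omits a smoothness condition on the distribution and a regularity condition on the steps. We show that it is false if either is dropped, and that our smoothness exponent cannot be lowered.
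\end{abstract}

\section{Introduction}

Quantiles of incomes, waiting times and medical measurements are useful to know, but the underlying records are sensitive. Under LDP each user randomizes a record before releasing it. This makes confidence intervals difficult: the variance of a quantile estimator involves an unknown density, and the analyst has no raw data from which to estimate it.

\citet{liu2023} address this by combining randomized response \citep{warner1965}, averaged stochastic gradient descent \citep{ruppert1988,polyak1992} and self-normalization \citep{shao2010,lee2022}. Their main result, Theorem 3.4 of their paper, is the weak convergence of the partial sums of the iterates to Brownian motion. Asymptotic normality and the validity of the intervals both follow from it. Their proof passes to a non-private recursion and leaves the analysis to general theorems of \citet{dippon1998}.

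The usual complete proof of such a theorem has several stages. Following \citet{polyak1992}, one proves convergence by a supermartingale argument, obtains a localized mean-square rate, and expands the linearized recursion in a triangular array of weights. The functional version also needs a maximal bound for a weighted sum that is not a martingale \citep{lee2022}. For quantiles, the gradient is discontinuous and the loss is not strongly convex. \citet{gadat2017} and \citet{costa2020} obtain moment bounds in this setting from a family of Lyapunov functions. Under LDP, \citet{cai2025} prove a functional limit theorem for a federated algorithm, and \citet{cai2026} prove a strong approximation for parallel chains when the density is globally Lipschitz.

The closest analysis that we know is the first stage of \citet{liuhu2026}, who treat a growing number of quantiles. They use secant bounds on the distribution function and split the average into a martingale, an Abel boundary term and a H\"older remainder. Their iterates are projected onto a known interval, which keeps the secant slopes bounded below. Their expansion holds in probability at a terminal time, for exponents above $1/2$, and uses a burn-in and localization argument.

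The individual devices below are not new. Summation by parts for averaged iterates appears in \citet{bach2011} and \citet{cardot2013}, and for quantile tracking in \citet{angelopoulos2024}. Windows whose total step size is of order one come from the ODE method \citep{kushner1978}. Almost sure representations of the Robbins--Monro process go back to \citet{kersting1977} and \citet{ruppert1982}. Our Lemma \ref{lem:abel} is a form of Abel's inequality. What we add is the following.
\begin{itemize}
\item A single pathwise inequality, \eqref{eq:window}, gives both the boundedness of the unprojected iterates and their rate. It replaces the supermartingale argument, the Lyapunov functions, the moment bounds and the localization.
\item Because the rate is almost sure, the remainder is automatically small uniformly in time. The functional theorem then needs neither an array of weights nor a maximal bound. Its whole proof is in Appendices \ref{app:abel}--\ref{app:main}.
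\item We give counterexamples to the statement as printed, which show why its two missing hypotheses are needed.
\end{itemize}

Section \ref{sec:pre} collects the background. Section \ref{sec:main} describes the algorithm and states the results, and the appendix proves them.

\section{Preliminaries}\label{sec:pre}

\subsection{Local Differential Privacy}
A randomizer is $\epsilon$-LDP if changing its input multiplies the probability of any event by at most $e^\epsilon$. Randomized response with rate $r$ reports a private bit with probability $r$ and a fair coin otherwise. Each answer has probability $(1\pm r)/2$, so $\epsilon=\log((1+r)/(1-r))$. We allow $r\in(0,1]$, where $r=1$ is the non-private case.

\subsection{Martingale Tools}
We use two textbook facts about a martingale difference sequence $(\zeta_k,\cF_k)$.

\emph{Azuma's inequality} \citep{azuma1967}. If $|\zeta_k|\le c_k$ for constants $c_k$, then for $x>0$,
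\[
\mathbb{P}\Big(\Big|\sum_{k=l+1}^n\zeta_k\Big|>x\Big)\le 2\exp\Big(-\frac{x^2}{2\sum_{k=l+1}^n c_k^2}\Big).
\]

\emph{Invariance principle} \citep[Theorem 18.2]{billingsley1999}. If the $\zeta_k$ are bounded by a constant and $n^{-1}\sum_{k=1}^n\E[\zeta_k^2\mid\cF_{k-1}]$ converges almost surely to a constant $v>0$, then $n^{-1/2}\sum_{k=1}^{[nt]}\zeta_k\xrightarrow{d}\sqrt v\,W(t)$.

\subsection{Notations}
We write $[a]$ for the integer part of $a$ and $W$ for standard Brownian motion. Processes converge in the Skorokhod space $D[0,1]$. The letters $c,C$ stand for positive deterministic constants that may change between occurrences, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$. The constant implicit in $\cO_{a.s.}$ may depend on the sample path.

\section{Algorithm and Main Results}\label{sec:main}

\subsection{Algorithm}
The private values $x_1,x_2,\dots$ are i.i.d.\ with distribution function $F$, and $F(Q)=\tau\in(0,1)$. Throughout, the density at the target is positive, in the sense that $f_X(Q):=F'(Q)$ exists and is positive.

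Let $U_n\sim\mathrm{Bernoulli}(r)$ and $V_n\sim\mathrm{Bernoulli}(1/2)$ be mutually independent and independent of the data. Given $q_0\in\mathbb R$ and deterministic steps $d_n>0$, the algorithm of \citet{liu2023} is
\[
s_n=U_n\mathbf 1_{x_n>q_{n-1}}+(1-U_n)V_n,\qquad
q_n=q_{n-1}+d_n(s_n-p),\qquad p=\frac{1+r-2r\tau}{2}.
\]
The estimator is $Q_n=S_n/n$, where $S_n=\sum_{k=1}^n q_k$.

Put $e_n=q_n-Q$, $g(u)=r(F(Q+u)-\tau)$ and $\lambda=rf_X(Q)$. Let $h(u)=g(u)/u$ be the secant slope, with $h(0)=\lambda$. If $\cF_n$ is generated by $(x_k,U_k,V_k)_{k\le n}$, then $\E[s_n\mid\cF_{n-1}]=p-g(e_{n-1})$. Hence
\begin{equation}\label{eq:rec}
e_n=\big(1-d_nh(e_{n-1})\big)e_{n-1}+d_n\xi_n,\qquad \xi_n=s_n-\E[s_n\mid\cF_{n-1}],
\end{equation}
with $|\xi_n|\le1$ and $|e_n-e_{n-1}|\le d_n$. We write $M_n=\sum_{k=1}^n\xi_k$.

On some interval $[-\delta,\delta]$ we have $\lambda/2\le h\le2\lambda$. Outside it, monotonicity of $F$ gives $\lambda\delta/2\le|u|h(u)\le1$. Therefore
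\begin{equation}\label{eq:slope}
\frac{c}{1+|u|}\le h(u)\le C\qquad\text{for all }u\in\mathbb R.
\end{equation}
In particular, if $d_n\to0$, the coefficient of $e_{n-1}$ in \eqref{eq:rec} lies in $[0,1]$ for all large $n$. The next lemma shows that such coefficients cannot amplify the noise.

\begin{lemma}\label{lem:abel}
Suppose that real numbers satisfy $y_k=a_ky_{k-1}+b_k$ and $0\le a_k\le1$ for $m<k\le n$. Then
\[
|y_n|\le|y_m|\prod_{k=m+1}^n a_k+\max_{m\le l<n}\Big|\sum_{k=l+1}^n b_k\Big|.
\]
\end{lemma}
\begin{proof}Appendix \ref{app:abel}.\end{proof}

The lemma is deterministic, so the $a_k$ may depend on the noise in any way. They do not appear in the last term, which in our application involves only plain martingale sums.

\subsection{Consistency}
Part (i) below is the only estimate on the iterates that the main theorem needs. Part (ii) is Theorem 3.2 of \citet{liu2023}. It comes from the same lemma and is not used afterwards.

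\begin{theorem}\label{thm:cons}
\textup{(i)} If $d_n\asymp n^{-\beta}$ with $\beta\in(0,1)$, then $q_n-Q=\cO_{a.s.}(n^{-\beta/2}\log n)$.

\textup{(ii)} Let $\sum d_n=\infty$, and let $\gamma_n>0$ be nondecreasing with $\gamma_n/\gamma_{n-1}=1+o(d_n)$ and $\sum d_n^2\gamma_n^2<\infty$. Then $\gamma_n(q_n-Q)\to0$ almost surely.
\end{theorem}
\begin{proof}Appendices \ref{app:rate} and \ref{app:cons}.\end{proof}

\subsection{Asymptotic Normality}
Fix any $\beta\in(0,1)$. The limit theorems use two conditions.
\begin{itemize}
\item[(A)] $d_n\asymp n^{-\beta}$, and $d_n$ is nonincreasing.
\item[(B)] $F(Q+u)=\tau+f_X(Q)u+\cO(|u|^\kappa)$ as $u\to0$, for some $\kappa>1/\beta$.
\end{itemize}
\citet{liu2023} state neither (B) nor the monotonicity in (A). Section \ref{sec:opt} shows that their conclusion fails if either is simply omitted. In the Robbins--Monro range $\beta>1/2$, condition (B) holds whenever the density is Lipschitz near $Q$. Both conditions hold in all their experiments, which use $d_n=2/(n^{0.51}+100)$.

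\begin{theorem}\label{thm:clt}
Under \textup{(A)} and \textup{(B)},
\[
\sqrt n(Q_n-Q)\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\frac{p(1-p)}{\lambda^2}=\frac{1-r^2(2\tau-1)^2}{4r^2f_X^2(Q)}.
\]
\end{theorem}
\begin{proof}Appendix \ref{app:main}.\end{proof}

\subsection{Inference via Self-normalization}
To cancel the unknown $\sigma$, one needs the limit of the whole partial-sum process. This is the main theorem. The centering is $[nt]Q$, which is misprinted as $nQ$ in the original.

\begin{theorem}\label{thm:main}
Under \textup{(A)},
\begin{equation}\label{eq:rep}
r\sum_{k=1}^n\big(F(q_k)-\tau\big)=M_n+\cO_{a.s.}(n^{\beta/2}\log n).
\end{equation}
Under \textup{(A)} and \textup{(B)}, $S_n-nQ=M_n/\lambda+o_{a.s.}(\sqrt n)$, and
\begin{equation}\label{eq:fclt}
n^{-1/2}\big(S_{[nt]}-[nt]Q\big)\xrightarrow{d}\sigma W(t).
\end{equation}
\end{theorem}
\begin{proof}Appendix \ref{app:main}.\end{proof}

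\begin{corollary}\label{cor:sn}
Let $N_n=\int_0^1(S_{[nt]}-[nt]Q_n)^2dt$. Under \textup{(A)} and \textup{(B)},
\[
\frac{n(Q_n-Q)}{\sqrt{N_n}}\xrightarrow{d}\mathcal S=\frac{W(1)}{\big(\int_0^1(W(t)-tW(1))^2dt\big)^{1/2}}.
\]
If $\mathcal U_{1-\alpha/2}$ is the $(1-\alpha/2)$-quantile of $\mathcal S$, the interval $Q_n\pm n^{-1}\mathcal U_{1-\alpha/2}\sqrt{N_n}$ covers $Q$ with probability tending to $1-\alpha$.
\end{corollary}
\begin{proof}Appendix \ref{app:sn}.\end{proof}

\subsection{Discussion of Optimality}\label{sec:opt}
We now examine how far the hypotheses can be weakened. The results above do not depend on this subsection. Write $R(u)=g(u)-\lambda u$, so that (B) reads $R(u)=\cO(|u|^\kappa)$.

\begin{theorem}\label{thm:sharp}
Assume \textup{(A)}. Suppose that for some $b\ne0$ we have $R(u)/b\ge|u|^{1/\beta}$ for all $u$ near $0$. Then $\sqrt n(Q_n-Q)$ does not converge in distribution to $N(0,\sigma^2)$.
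\end{theorem}
\begin{proof}Appendix \ref{app:sharp}.\end{proof}

For every $\beta\in(0,1)$, this applies when $F(Q+u)=\tau+u+|u|^{1/\beta}$ near $u=0$. That distribution has a continuous positive density near $Q$, so (B) cannot be relaxed even to $\kappa=1/\beta$. For $\beta\le1/2$ the theorem applies whenever $F''(Q)$ exists and is nonzero. In that range the printed statement thus fails for standard normal data with $\tau=0.3$. The cause is curvature bias, whose leading term for projected iterates with $\beta>1/2$ is computed by \citet{li2026}. A related failure of averaging under weak smoothness is shown in Section 2.2 of arXiv:2407.10955.

Monotonicity of the steps can be exchanged for other kinds of regularity.

\begin{theorem}\label{thm:steps}
Assume $d_n\asymp n^{-\beta}$ and \textup{(B)}. Suppose that some sequence $\bar d_k\asymp k^{-\beta}$ satisfies
\[
\lim_{k\to\infty}\sum_{i=k+1}^{k+[t/\bar d_k]}d_i=t\quad\text{for all }t>0,\qquad
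\lim_{n\to\infty}\frac1n\sum_{k=1}^n(d_k/\bar d_k)^2=v.
\]
Then \eqref{eq:fclt} holds with $\sigma$ replaced by $\sqrt v\,\sigma$.
\end{theorem}
\begin{proof}Appendix \ref{app:steps}.\end{proof}

Suppose that $n^\beta d_n$ converges, or that $d_{n+1}/d_n=1+o(d_n)$ as in \citet{polyak1992}. Then $d_i/d_k\to1$ uniformly over $k<i\le k+t/d_k$. We may take $\bar d_k=d_k$ and $v=1$, and \eqref{eq:fclt} holds unchanged. For $d_k=(2+(-1)^k)k^{-\beta}$, however, the choice $\bar d_k=2k^{-\beta}$ gives $v=5/4$. The relation $d_n\asymp n^{-\beta}$ alone therefore does not determine the variance.

\section{Conclusion and Future Works}
The limit theory behind the intervals of \citet{liu2023} reduces to two summations by parts. The first bounds the iterates and the second compares their sum with a martingale. We have not revisited the separate lower bound for median estimation in that paper.

Two questions are left open here. Condition (B) has the best possible exponent, but we do not claim that it is necessary for each individual distribution, since symmetry may cancel the bias. Also, Lemma \ref{lem:abel} relies on the monotonicity of products of scalars, so an extension to quantile regression would need a substitute for it.

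\appendix

\section{Proof of the Main Theorem}

\subsection{Proof of Lemma \ref{lem:abel}}\label{app:abel}
Let $\pi_k=\prod_{j=k+1}^n a_j$ and $B_l=\sum_{k=l+1}^n b_k$. Unrolling the recursion and summing by parts,
\[
y_n-\pi_my_m=\sum_{k=m+1}^n\pi_kb_k=\pi_{m+1}B_m+\sum_{l=m+1}^{n-1}(\pi_{l+1}-\pi_l)B_l.
\]
Since $0\le\pi_{m+1}\le\dots\le\pi_n=1$, the right side is a convex combination of $B_m,\dots,B_{n-1}$. \qed

\subsection{Proof of Theorem \ref{thm:cons}(i)}\label{app:rate}
Let $\rho_n=n^{-\beta/2}\log n$ and $m=m(n)=n-[n^\beta]$. As $m/n\to1$, the steps in the window $m<k\le n$ satisfy $\sum d_k\asymp1$ and $\sum d_k^2\asymp n^{-\beta}$. By Azuma's inequality and a union bound,
\[
\mathbb P\Big(\max_{m\le l<n}\Big|\sum_{k=l+1}^n d_k\xi_k\Big|>\rho_n\Big)\le2n\exp(-c\log^2n).
\]
This is summable, so almost surely the maximum is at most $\rho_n$ for all large $n$. Fix such a sample path.

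Within the window $|e_{k-1}|\le|e_m|+C$, so \eqref{eq:slope} gives $\sum d_kh(e_{k-1})\ge c_0/(1+|e_m|)$ for a constant $c_0>0$. Apply Lemma \ref{lem:abel} to \eqref{eq:rec}, and use $\prod(1-t_k)\le(1+\sum t_k)^{-1}$ for $t_k\in[0,1]$. With $c_1=c_0/(1+c_0)$ we obtain, for all large $n$,
\begin{equation}\label{eq:window}
|e_n|\le\Big(1-\frac{c_1}{1+|e_m|}\Big)|e_m|+\rho_n.
\end{equation}

Once $\rho_n\le c_1/2$, the right side is at most $|e_m|$ if $|e_m|\ge1$, and at most $2$ otherwise. Since $m<n$, strong induction shows that $(e_n)$ is bounded.

The factor in \eqref{eq:window} is therefore at most $1-2\eta$, for some $\eta>0$ depending on the path. Since $\rho_m/\rho_n\to1$, the ratios $z_n=|e_n|/\rho_n$ satisfy
\[
z_n\le(1-\eta)z_m+1\le\max(z_m,1/\eta)
\]
for all large $n$. By the same induction, $(z_n)$ is bounded. \qed

\subsection{Proof of Theorems \ref{thm:clt} and \ref{thm:main}}\label{app:main}
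By \eqref{eq:rec}, $g(e_{k-1})=\xi_k-(e_k-e_{k-1})/d_k$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=1}^n g(e_{k-1})-M_n=\frac{e_0}{d_1}-\frac{e_n}{d_n}+\sum_{k=2}^n e_{k-1}\Big(\frac1{d_k}-\frac1{d_{k-1}}\Big).
\end{equation}
By Theorem \ref{thm:cons}(i), there is an almost surely finite $K$ with $|e_{k-1}|\le K\sqrt{d_k}\log n$ for all $2\le k\le n$. As $d_k\le d_{k-1}$,
\[
0\le\sqrt{d_k}\Big(\frac1{d_k}-\frac1{d_{k-1}}\Big)\le2\big(d_k^{-1/2}-d_{k-1}^{-1/2}\big),
\]
and this bound telescopes. Each of the three terms on the right of \eqref{eq:parts} is thus $\cO_{a.s.}(n^{\beta/2}\log n)$. Replacing $g(e_{k-1})$ by $g(e_k)$ changes the left side by at most $1$, which proves \eqref{eq:rep}.

Under (B), $g(e_k)-\lambda e_k=\cO_{a.s.}(k^{-\kappa\beta/2}\log^\kappa k)=o_{a.s.}(k^{-1/2})$. Summing and using \eqref{eq:rep}, we get
\[
\Delta_n:=S_n-nQ-M_n/\lambda=o_{a.s.}(\sqrt n).
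\]
It follows on each path that $\max_{k\le n}|\Delta_k|=o(\sqrt n)$.

Finally, $s_k$ is conditionally Bernoulli with mean $p-g(e_{k-1})\to p$, so $\E[\xi_k^2\mid\cF_{k-1}]\to p(1-p)$ almost surely. The invariance principle gives $n^{-1/2}M_{[nt]}/\lambda\xrightarrow{d}\sigma W(t)$, and \eqref{eq:fclt} follows. Taking $t=1$ gives Theorem \ref{thm:clt}. \qed

\section{Proof of the Remaining Results}

\subsection{Proof of Theorem \ref{thm:cons}(ii)}\label{app:cons}
The series $\sum d_k\xi_k$ and $\sum\gamma_kd_k\xi_k$ are $L^2$-bounded martingales, so they converge almost surely. Fix a path on which both converge. Since $d_k\to0$, Lemma \ref{lem:abel} applies to \eqref{eq:rec} with a fixed large $m$ and shows that $(e_n)$ is bounded. By \eqref{eq:slope}, $h(e_k)\ge\eta$ for some $\eta>0$ and all $k$.

Now $y_k=\gamma_ke_k$ satisfies $y_k=a_ky_{k-1}+\gamma_kd_k\xi_k$, where
\[
a_k=\frac{\gamma_k}{\gamma_{k-1}}\big(1-d_kh(e_{k-1})\big)\in[0,1-\eta d_k/2]
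\]
for large $k$. As $\sum d_k=\infty$, Lemma \ref{lem:abel} gives, for every large $m$,
\[
\limsup_{n\to\infty}|y_n|\le\sup_{n>l\ge m}\Big|\sum_{k=l+1}^n\gamma_kd_k\xi_k\Big|.
\]
The right side tends to $0$ as $m\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor:sn}}\label{app:sn}
Let $X_n(t)$ be the left side of \eqref{eq:fclt}. The statistic equals $X_n(1)$ divided by the $L^2[0,1]$ norm of $X_n(t)-([nt]/n)X_n(1)$. Replacing $[nt]/n$ by $t$ changes this norm by at most $|X_n(1)|/n$. The bridge $W(t)-tW(1)$ has positive norm almost surely, so the continuous mapping theorem gives the limit $\mathcal S$. The bridge is independent of $W(1)$, so $\mathcal S$ is symmetric and has no atoms. This gives the coverage. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Suppose that the convergence holds. We show that the iterates would then be closer to $Q$ than the noise allows.

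Put $Y_n=\operatorname{sgn}(b)M_n/\sqrt n$ and $Z_n=n^{-1/2}\sum_{k=1}^n|R(e_k)|$. Almost surely $e_k\to0$, so $R(e_k)/b\ge|e_k|^{1/\beta}$ for all but finitely many $k$. By \eqref{eq:rep},
\[
\operatorname{sgn}(b)\,\lambda\sqrt n(Q_n-Q)=Y_n-Z_n+o_{a.s.}(1).
\]
The limit of $M_n/\sqrt n$ in Appendix \ref{app:main} did not use (B). Hence $Y_n$ and $Y_n-Z_n$ both converge to $N(0,p(1-p))$, and
\[
\E[\arctan Y_n-\arctan(Y_n-Z_n)]\to0.
\]
The integrand is nonnegative. For any $A,\delta>0$, it is bounded below by a positive constant on $\{|Y_n|\le A,\ Z_n\ge\delta\}$. Since $(Y_n)$ is tight, $Z_n\to0$ in probability. Jensen's inequality now gives
\begin{equation}\label{eq:small}
\frac1n\sum_{k=1}^n|e_k|\le\Big(\frac1n\sum_{k=1}^n|e_k|^{1/\beta}\Big)^\beta=o_{\mathbb P}(n^{-\beta/2}).
\end{equation}

Let $L=[n^\beta]$, and let $D_j=n^{\beta/2}\sum_{k=j+1}^{j+L}d_k\xi_k$ for $n\le j<2n$. By \eqref{eq:rec} and \eqref{eq:slope},
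\[
|D_j|\le n^{\beta/2}\Big(|e_j|+|e_{j+L}|+Cn^{-\beta}\sum_{k=j}^{j+L-1}|e_k|\Big).
\]
Averaging over $j$ and using \eqref{eq:small},
\[
\bar D_n:=\frac1n\sum_{j=n}^{2n-1}|D_j|\le Cn^{\beta/2-1}\sum_{k=1}^{3n}|e_k|\to0\quad\text{in probability}.
\]
Azuma's inequality gives $\E D_j^4\le C$. Thus $\bar D_n$ is bounded in $L^4$, and $\E\bar D_n\to0$.

On the other hand, $\E\xi_k^2\to p(1-p)>0$, so orthogonality gives $\E D_j^2\ge c$ for large $n$, uniformly in $j$. H\"older's inequality $\E D_j^2\le(\E|D_j|)^{2/3}(\E D_j^4)^{1/3}$ then yields $\E\bar D_n\ge c$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:steps}}\label{app:steps}
We replace $1/d_k$ in \eqref{eq:parts} by an infinite-horizon version of the weights of \citet{polyak1992},
\[
w_k=\sum_{l\ge0}\ \prod_{i=k+1}^{k+l}(1-\lambda d_i),\qquad\text{so that}\qquad
\bar d_kw_k=\int_0^\infty\prod_{i=k+1}^{k+[t/\bar d_k]}(1-\lambda d_i)\,dt.
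\]
For large $k$ the integrand lies in $[0,1]$, and it tends to $e^{-\lambda t}$ as $k\to\infty$. For $t\ge1$ and large $k$, the number $l=[t/\bar d_k]$ satisfies $l\asymp tk^\beta$ and $k+l\le Ctk$. Hence $\sum_{i=k+1}^{k+l}d_i\ge cl(k+l)^{-\beta}\ge ct^{1-\beta}$, and the integrand is at most $\exp(-ct^{1-\beta})$. So the series defining $w_k$ converge, and dominated convergence gives $\bar d_kw_k\to1/\lambda$. In particular, $w_kd_k$ is bounded.

Combining $w_{k-1}=1+(1-\lambda d_k)w_k$ with $e_k=(1-\lambda d_k)e_{k-1}+d_k(\xi_k-R(e_{k-1}))$ and telescoping,
\[
\sum_{k=1}^n e_{k-1}=\sum_{k=1}^n w_kd_k\xi_k+w_0e_0-w_ne_n-\sum_{k=1}^n w_kd_kR(e_{k-1}).
\]
Theorem \ref{thm:cons}(i) does not require monotone steps. Together with (B), it shows that the last three terms are $o_{a.s.}(\sqrt n)$, and that the left side is $S_n-nQ+\cO_{a.s.}(1)$. The martingale differences $w_kd_k\xi_k$ are bounded, and their conditional variances are $(1+o_{a.s.}(1))\sigma^2(d_k/\bar d_k)^2$. The averages of these variances tend to $v\sigma^2$, so the invariance principle completes the proof as in Appendix \ref{app:main}. \qed

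\end{document}
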